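# The Price of Versatility: Optimizing Risk Measures with Query Sets of Prescribed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-VBO (Nguyen, Low and Jaillet, 2024) brings prior tasks into *Bayesian optimization* (BO) of risk measures through a *versatile query set* (V-set). Its regret guarantee survives any choice of the query within this set, but the set is only guaranteed to have one element. We determine what larger V-sets cost. If every V-set must have volume at least $p\le 1/2$ in $[0,1]^d$, even a learner who knows the objective can secure only the top-$p$ quantile of the risk measure. For a Matérn kernel of smoothness $\nu>1$, a fixed finite environment and fixed $p$, we prove that the minimax regret against this quantile is, up to a factor $\log T$,

$$T^{\min\left\{\frac{\nu+d}{2\nu+d},\ \frac{2\nu+4d}{4\nu+5d}\right\}}.$$

The exponent departs from that of ordinary BO exactly when $d>\nu$, and it is below $4/5$ in every dimension. Without the size requirement, the same quantile can be matched with regret $\widetilde O(\sqrt T)$. We also obtain matching bounds when $p$ depends on $T$, and for value-at-risk in a continuous environment with a least favorable distribution. For any kernel on a finite domain, we offer $m$ inputs in every iteration with regret $\widetilde O(\sqrt{T\gamma_T}+\gamma_T^2)$ against the $O(m\log T)$-th best input, where $\gamma_T$ is the maximum information gain.

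## 1 Introduction

The outcome of an expensive experiment often depends both on a decision and on conditions that can be set in the laboratory but are random after deployment. BO of risk measures seeks the decision with the best *value-at-risk* (VaR), *conditional VaR* (CVaR) or worst-case value (Bogunovic et al., 2018; Cakmak et al., 2020; Nguyen et al., 2021).

To reuse earlier tasks in this setting, Nguyen et al. (2024) proposed meta-VBO. It builds a V-set in each iteration and lets the prior tasks vote on its members. Their Theorem 3.2 bounds the cumulative regret by $\widetilde O(\gamma_T\sqrt T)$ whichever members are chosen. A larger V-set gives prior tasks more influence, and the authors describe a trade-off between size and regret. However, their only guarantee on size (Lemma 3.1) is that the set is non-empty.

In this paper, the size is a requirement. The learner must offer a large set in *every* iteration, and an arbitrary *chooser* selects the query from it. To our knowledge, the minimax regret of this problem has not been studied.

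The closest results leave the learner in control of its queries. For Matérn kernels, the minimax regret is then $\widetilde\Theta(T^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017; Li and Scarlett, 2022), and Ma and Scarlett (2026) give lower bounds for general kernels. Quantile regret (Roy Chaudhuri and Kalyanakrishnan, 2018) requires finding only one good input. Level set estimation (Gotovos et al., 2013) recovers a good region from freely chosen queries. Two other works give up some control. Kim et al. (2025) allow inexact maximizers of the acquisition function, without prescribing how many. Jin (2026) studies the reverse of our protocol, in which an adversary offers the set and the learner chooses.

Prescribing the size raises two difficulties. **First**, the usual hard instance hides one narrow bump, which may be too small to affect a V-set of large volume. The rate instead depends on how much volume can be overlooked, and this is an isoperimetric question. **Second**, the chooser can keep selecting an input that the learner has misjudged, and it can react to the noise. Fixed-design confidence bounds, which underlie order-optimal phased elimination, therefore do not apply (see Lattimore, 2023).

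Sec. 3.1 proves a lower bound for Matérn kernels with $\nu>1$. Sec. 3.2 matches it up to a factor $\log T$ with a V-set that limits how often each region can be chosen. Sec. 3.3 treats arbitrary kernels on finite domains, with a benchmark whose rank is relaxed by a logarithmic factor. Sec. 4 compares the exponents.

## 2 Preliminary

### 2.1 BO of Risk Measures

The blackbox function $f:\mathcal X\times\mathcal Z\to\mathbb R$ has norm $\|f\|\le1$ in the *reproducing kernel Hilbert space* (RKHS) of a known kernel $k\le1$. A query $(x_t,z_t)$ returns $y_t=f(x_t,z_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,1)$. The horizon $T$ and the distribution of the environmental variable $Z$ are known.

For a function $g$ on $\mathcal X\times\mathcal Z$ and a level $\alpha\in(0,1)$, the risk measure $\rho_g(x)$ is one of the following:

- VaR, which is $\inf\{c:P(g(x,Z)\le c)\ge\alpha\}$;
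- CVaR, which is the average of VaR over the levels in $(0,\alpha)$;
- the worst case, $\inf_z g(x,z)$.

All three satisfy

$$\rho_g(x)-\rho_{g'}(x)\le\sup_z\big(g(x,z)-g'(x,z)\big).\tag{1}$$

Except in Sec. 3.3, $\mathcal X=[0,1]^d$ and $k$ is a Matérn kernel of smoothness $\nu>1$ on $\mathbb R^{d+d'}$. We consider two environments:

- **(F)** $\mathcal Z$ is a fixed finite subset of $[0,1]^{d'}$, and $D\triangleq d$.
- **(C)** $\mathcal Z=[0,1]^{d'}$ with $d'\ge1$, and $D\triangleq d+d'$.

Constants may depend on the kernel, the dimensions and $\mathcal Z$, but not on $T$, $f$ or the volumes $p,w$ introduced below.

We use two standard facts. First, the Matérn RKHS on $\mathbb R^n$ is the Sobolev space $H^{\nu+n/2}$ with an equivalent norm, and the RKHS norm on a subset is the least norm of an extension (see Kanagawa et al., 2018). Second, suppose each vector $\varphi_s$ is determined before $\xi_s$ is drawn, and let $W_t=I+\sum_{s<t}\varphi_s\varphi_s^\top$. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$,

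$$\forall t,\quad\Big\|\sum_{s<t}\varphi_s\xi_s\Big\|_{W_t^{-1}}^2\le\log\det W_t+2\log(1/\delta).\tag{2}$$

### 2.2 V-Sets of Prescribed Volume

Fix $p\in(0,1/2]$. In iteration $t$, a *$p$-versatile* learner offers a Borel set $\mathcal V_t$ of volume $|\mathcal V_t|\ge p$. The chooser selects $x_t\in\mathcal V_t$. The learner then selects $z_t$ and observes $y_t$. Both may randomize, and the chooser may know $f$ and the entire past. Voting by prior tasks is one such chooser.

Define the top-$p$ quantile and the regret against a level $c$ by

$$q_p\triangleq\max\{c:|\{\rho_f\ge c\}|\ge p\},\qquad R_T(c)\triangleq\sum_{t=1}^T\big(c-\rho_f(x_t)\big).$$

Let $R_T^+(c)\ge R_T(c)$ be the sum of the positive parts of the same terms. The ordinary cumulative regret equals

$$T(\max\rho_f-q_p)+R_T(q_p).$$

The first term is unavoidable, because $\inf_{\mathcal V}\rho_f\le q_p$ whenever $|\mathcal V|\ge p$. A learner who knows $f$ pays no more, by offering $\{\rho_f\ge q_p\}$. Hence $R_T(q_p)$ is the part of the regret that is due to learning. We also allow a *slack* $w\in[0,p]$, which relaxes the benchmark to $q_{p+w}$.

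## 3 Regret with V-Sets of Prescribed Size

The optimal regret per iteration will be

$$\Delta\triangleq\min\Big\{T^{-\frac{\nu}{2\nu+D}},\ \big(T^{2\nu+d}\,p^{D(1-1/d)}\big)^{-\frac1{4\nu+2d+3D}},\ \big(T^{2\nu+d}\,w^{D}\big)^{-\frac1{4\nu+2d+2D}}\Big\},\tag{3}$$

where the last term is $+\infty$ if $w=0$. Define a width and a volume by

$$h\triangleq(T\Delta^2)^{-1/D},\qquad v\triangleq\max\{h^d,\ \Delta p^{1-1/d},\ w\}.$$

The value $\Delta$ is at most the $i$-th term of (3) exactly when $h^{2\nu+d}/\Delta^2$ is at least the $i$-th term of $v$. Equality holds for some $i$, so

$$T\Delta^2h^D=1,\qquad h^{2\nu+d}=\Delta^2v.\tag{4}$$

It follows that $\Delta\le h^\nu\le h\le1$ and $v\le1$. Moreover, $\Delta$ and $h$ tend to zero as $T\to\infty$, uniformly in $p$ and $w$.

These identities describe the hard instance. Bumps of height $\Delta$ must cover a volume of about $v$ before a V-set needs them. The second identity gives the smallest width at which such bumps fit in the RKHS ball. The first says that searching for them takes $T$ queries.

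### 3.1 Lower Bound

In environment (C), let $\mathcal Z_0=[0,1/4]^{d'}$ and $\mathcal Z_1=[3/4,1]^{d'}$, and consider

$$Z\sim\alpha\,\mathrm{Unif}(\mathcal Z_0)+(1-\alpha)\,\mathrm{Unif}(\mathcal Z_1).\tag{5}$$

The following theorem is proved in Apps. A and B.

**Theorem 3.1.** *Let $\nu>1$. Consider either (F) with any of the three risk measures and any distribution of $Z$, or (C) with VaR and the distribution (5). There are constants $c,w_0,T_0>0$ such that the following holds for all $T\ge T_0$, $p\in(0,1/2]$ and $0\le w\le\min\{p,w_0\}$. There is a chooser that looks only at the current V-set, against which every $p$-versatile learner has*

$$\sup_{\|f\|\le1}\mathbb E\,R_T(q_{p+w})\ge c\,T\Delta.$$

The chooser samples uniformly from the part of $\mathcal V_t$ outside a fixed corner of the cube. The bump construction follows Scarlett et al. (2017). We add a sloped region that is slightly too small to fill a V-set, which forces the learner to find a constant fraction of the bumps.

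### 3.2 A Matching V-Set with Quotas

Partition $\mathcal X$ into cubes of side $1/\lceil1/h\rceil$, called *columns*. For each column $Q$, partition $Q\times\mathcal Z$ into *blocks*. These are the sets $Q\times\{z\}$ in (F), and cubes of the same side in (C).

On a block, rescale the $D$ coordinates to $[0,1]^D$. Let $\varphi$ list the monomials of degree less than $\lceil\nu+D/2\rceil$, scaled by a constant so that $\|\varphi\|\le1$. Let $e_Q$ be the largest error, over the blocks of $Q$, of the best uniform approximation of $f$ by such a polynomial. Lemma C.1 gives a constant $\kappa>0$ with

$$\sum_Qe_Q^2\le\kappa^2h^{2\nu}.\tag{6}$$

We run ridge regression separately in each block. For a point with features $\varphi$, let $n_t$ be the number of earlier queries in its block. With sums over those queries, define

$$W_t=I+\sum_s\varphi_s\varphi_s^\top,\qquad\mu_t=\varphi^\top W_t^{-1}\sum_s\varphi_sy_s,\qquad\sigma_t=\|\varphi\|_{W_t^{-1}},$$

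$$b_t\triangleq\beta^{1/2}\sigma_t+2\kappa\Delta\,(1+\sqrt{n_t}\,\sigma_t),\qquad u_t\triangleq\mu_t+b_t.$$

Here $\beta=C_0\log(T/\delta)$ for a sufficiently large constant $C_0$. Each iteration has three steps.

1. *Retire* every column that has been chosen more than $2Th^d/v$ times.
2. Offer the unretired inputs with $\rho_{u_t}(x)\ge c_t$, where $c_t$ is the largest level at which these inputs have volume at least $p$.
3. Given $x_t$, select $z_t$ with $b_t(x_t,z_t)\ge\frac12\sup_zb_t(x_t,z)$.

At most $v/(2h^d)$ columns are ever retired. Their volume is at most $1/2$, so step 2 is always possible. The following theorem is proved in App. C.

**Theorem 3.2.** *Let $\nu>1$. Consider (F) or (C), any of the three risk measures, and any distribution of $Z$. There are constants $C,T_0$ such that, for $T\ge T_0$, $p\in(0,1/2]$, $w\in[0,p]$ and $\delta\in(0,1)$, the above learner is $p$-versatile. For every $\|f\|\le1$ and every chooser, with probability at least $1-\delta$,*

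$$R_T^+(q_{p+w})\le C\,T\Delta\log(T/\delta).$$

Taking $\delta=1/T$ and using $R_T^+\le2T$, we obtain the following.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, the minimax values of $\mathbb E R_T(q_{p+w})$ and $\mathbb E R_T^+(q_{p+w})$ over $p$-versatile learners lie between $cT\Delta$ and $CT\Delta\log T$. In (F), with $p$ fixed and $w=0$,*

$$T\Delta\asymp T^{\min\left\{\frac{\nu+d}{2\nu+d},\ \frac{2\nu+4d}{4\nu+5d}\right\}}.$$

*Remark* 3.4 (Role of the quota). Regression on a partition is due to earlier work (Janz et al., 2020; Liu et al., 2021), as is the $\sqrt{n_t}$ allowance for misspecification (see Bogunovic and Krause, 2021). Here the partition can be too coarse for $u_t$ to be a valid upper confidence bound everywhere. By (6), it fails only on a small volume, and the quota stops the chooser from dwelling there. Like the uncertainty condition of meta-VBO, the quota removes heavily queried inputs even when they look good.

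*Remark* 3.5 (The cost comes from versatility). In (F) with fixed $p$, a learner with no size requirement can draw $\lceil p^{-1}\log T\rceil$ uniform inputs. With probability at least $1-1/T$, one of them has $\rho_f\ge q_p$. On these inputs $\gamma_T=O(\log^2T)$, so Theorem 3.6 below with $m=1$ gives $\mathbb ER_T^+(q_p)=\widetilde O(\sqrt T)$. The polynomial gap to Corollary 3.3 is therefore caused by the size requirement.

### 3.3 Arbitrary Kernels on Finite Domains

Now let $\mathcal X$ and $\mathcal Z$ be finite, as in meta-VBO, and let $k$ be arbitrary. We require at least $m$ inputs in every V-set. Write $\rho_{(M)}$ for the $M$-th largest value of $\rho_f$, counted with multiplicity. Let $\gamma_T$ be the maximum of $\frac12\log\det(I+K)$ over the kernel matrices $K$ of $T$ points, with repetitions allowed.

Offering the $m$ inputs with the largest upper confidence bounds gives regret $\widetilde O(\gamma_T\sqrt T)$ against $\rho_{(m)}$, by the usual analysis. The next theorem, proved in App. D, saves a factor $\sqrt{\gamma_T}$ in the $\sqrt T$ term by relaxing the benchmark.

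**Theorem 3.6.** *Let $T\ge2$, $\delta\in(0,1)$ and $\iota=\log(4|\mathcal X||\mathcal Z|T/\delta)$, and let $\gamma\ge\max\{\gamma_T,\iota\}$ be known. Define*

$$P=\max\{0,\lfloor\log_4(T/(4\gamma))\rfloor\},\qquad M=m+3(m-1)P\le2m\log_2T,$$

*and assume $|\mathcal X|\ge M$. There is a learner that offers at least $m$ inputs in every iteration and has the following guarantee, with $C$ an absolute constant. For every $\|f\|\le1$ and every chooser, with probability at least $1-\delta$,*

$$R_T^+(\rho_{(M)})\le C\big(\sqrt{T\gamma\iota}+\gamma^2\log T\big).$$

In the worst case over kernels, the first term is tight up to logarithmic factors for every $m$ (App. A).

**Proposition 3.7.** *Let $1\le m\le M$ and $A=M/m$. Let $|\mathcal X|=MG$ for an integer $G\ge40A$, let $k=\mathbb 1\{x=x'\}$, and let $T\ge M|\mathcal X|$. Against the uniformly random chooser, every learner that always offers at least $m$ inputs has*

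$$\sup_{\|f\|\le1}\mathbb ER_T(\rho_{(M)})\ge\frac{\sqrt{|\mathcal X|T}}{90A^{3/2}}\ge\frac1{90A^{3/2}}\sqrt{\frac{2T\gamma_T}{\log(1+T)}}.$$

## 4 Examples

The table gives the exponent of $T$ in the minimax regret for $\nu=5/2$ in environment (F). In the last two rows $p$ is fixed, and in the last row $w\in(0,\min\{p,w_0\}]$ is fixed too.

| Learner and benchmark | $d=2$ | $d=5$ | $d=20$ | $d\to\infty$ |
|---|---|---|---|---|
| Unrestricted, against $\max\rho_f$ | 0.643 | 0.750 | 0.900 | $1$ |
| $p$-versatile, against $q_p$ | 0.643 | 0.714 | 0.773 | $4/5$ |
| $p$-versatile, against $q_{p+w}$ | 0.611 | 0.667 | 0.722 | $3/4$ |

The last row has exponent $(2\nu+3d)/(4\nu+4d)>1/2$. Thus a small constant slack lowers the price of versatility but does not remove it.

If $w=0$ and $p$ varies with $T$, the second term of (3) is smaller than the first exactly when

$$p^{1-1/d}>T^{-(d-\nu)/(2\nu+D)}.$$

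This passage from a few bumps to many resembles the one between sparse and dense regimes in nonparametric regression (Donoho et al., 1995).

## 5 Conclusion

For Matérn kernels with $\nu>1$, we have determined the regret of learning with V-sets of prescribed volume $p\le1/2$ up to a factor $\log T$. The result covers all three risk measures in a finite environment, and VaR under a least favorable distribution in a continuous one. The lower bound limits guarantees that hold for every choice within the V-set, as that of meta-VBO does. It makes no claim about a particular voting rule.

We leave open the case $\nu\le1$, the optimal rates for CVaR and the worst case in continuous environments, and whether Theorem 3.6 holds with $M=m$.

## References

Abbasi-Yadkori, Pál and Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Bogunovic and Krause (2021). Misspecified Gaussian process bandit optimization. *NeurIPS*.

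Bogunovic, Scarlett, Jegelka and Cevher (2018). Adversarially robust optimization with Gaussian processes. *NeurIPS*.

Cakmak, Astudillo, Frazier and Zhou (2020). Bayesian optimization of risk measures. *NeurIPS*.

Deshpande, Mackey, Syrgkanis and Taddy (2018). Accurate inference for adaptive linear models. *ICML*.

Donoho, Johnstone, Kerkyacharian and Picard (1995). Wavelet shrinkage: asymptopia? *JRSS B*.

Dupont and Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*

Gotovos, Casati, Hitz and Krause (2013). Active learning for level set estimation. *IJCAI*.

Janz, Burt and González (2020). Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*.

Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Kanagawa, Hennig, Sejdinovic and Sriperumbudur (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.

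Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Kim, Liu and Chen (2025). Bayesian optimization with inexact acquisition: is random grid search sufficient? *UAI*.

Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Li and Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.

Liu, Wang and Singh (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*.

Ma and Scarlett (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Nguyen, Dai, Low and Jaillet (2021). Value-at-risk optimization with Gaussian processes. *ICML*.

Nguyen, Low and Jaillet (2024). Meta-VBO: utilizing prior tasks in optimizing risk measures with Gaussian processes. *ICLR*.

Roy Chaudhuri and Kalyanakrishnan (2018). Quantile-regret minimisation in infinitely many-armed bandits. *UAI*.

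Scarlett, Bogunovic and Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

## A A Search Lemma and Proof of Proposition 3.7

Take $nG$ disjoint subsets of $\mathcal X$, again called columns, and arrange them in $n$ groups of $G$. For each column $Q$, take $L$ disjoint *cells* in $Q\times\mathcal Z$. Each cell $i$ has a function $0\le\phi_i\le1$ that vanishes outside it. Fix a function $f_0$. For a selection $J=(J_1,\dots,J_n)$ of one cell per group, let

$$f_J=f_0+\varepsilon\sum_{g=1}^n\phi_{J_g}.$$

An iteration is a *hit* if $x_t$ lies in the column of a selected cell.

**Lemma A.1.** *Suppose the rule generating the queries does not depend on $J$. Suppose also that, given any past, it chooses each column with probability at most $A/n$, where $A\ge1$. If*

$$T\ge n,\qquad G\ge40A,\qquad\varepsilon^2\le\frac{nGL}{2000A^3T},$$

*then for some $J$ the expected number of hits is at most $T/2$.*

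*Proof.* Let $J$ be uniform, and set $\tau=\lceil4AT/n\rceil\le5AT/n$. At any time, at most $T/\tau\le n/(4A)$ groups have already received $\tau$ queries. The next query is a hit in one of them with probability at most $1/4$. Such hits therefore contribute at most $T/4$ in expectation.

It remains to count hits among the first $\tau$ queries of each group. Fix a group $g$ and the selected cells of the other groups. Stop the process at the $\tau$-th query in $g$, or at time $T$ if that comes first. Let $\mathbb P_i$ be the law of the stopped process when $J_g=i$. Let $\mathbb P_0$ be its law when the term of group $g$ is removed from $f_J$.

Let $N_i$ count the queries in cell $i$, and let $N_i'\le\tau$ count those in its column. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\varepsilon^2\mathbb E_0N_i/2$. By Pinsker's inequality,

$$\mathbb E_iN_i'\le\mathbb E_0N_i'+\frac{\tau\varepsilon}2\sqrt{\mathbb E_0N_i}.$$

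Average over the $GL$ cells of the group, using $\sum_iN_i\le\tau$, $\sum_iN_i'\le L\tau$ and Jensen's inequality. After summing over groups, the expected number of these hits is at most

$$n\tau\Big(\frac1G+\frac\varepsilon2\sqrt{\frac\tau{GL}}\Big)\le5AT\Big(\frac1{40A}+\frac1{40A}\Big)=\frac T4.\qquad\square$$

*Proof of Proposition 3.7.* Let the columns be the single inputs. Take $n=M$, $L=1$ and $f_0=0$, and let $\phi_i$ be the indicator of input $i$. Set $\varepsilon^2=|\mathcal X|/(2000A^3T)$. Then $\|f_J\|^2=M\varepsilon^2\le1$ and $\rho_{(M)}=\varepsilon$.

Each input is chosen with probability at most $1/m=A/n$. By Lemma A.1, some $f_J$ has expected regret at least $\varepsilon T/2$, which gives the first inequality. The second follows from $\gamma_T\le\frac12|\mathcal X|\log(1+T)$. $\square$

## B Proof of Theorem 3.1

Set $A=4\cdot16^d$ and $w_0=1/(40A^2)$. For large $T$ we have $v\le w_0$. Let $\varepsilon=c_1\Delta$, where $c_1$ is a sufficiently small constant.

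**The sloped region.** Write $\Sigma(x)=\sum_ix_i$ and $F(r)=|\{x\in\mathcal X:\Sigma(x)\le r\}|$. Put $v_0=\min\{p,v\}$. Since $F(d/2)=1/2$, there is $r\in[0,d/2]$ with $F(r)=p-v_0$. Let $\mathcal A=\{\Sigma<r\}$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$. Define

$$g_0(x)=a\,\psi(\Sigma(x)/d)\,(r-\Sigma(x)).$$

Choose the constant $a>0$ so that $(x,z)\mapsto g_0(x)$ has norm at most $1/3$ for all $r\in[0,d/2]$. Note that $g_0\le0$ outside $\mathcal A$, and that $g_0=0$ on $[3/4,1]^d$.

For $0<s\le r$, scaling about the origin gives $F(r-s)\ge(1-s/r)^dF(r)$. Together with $F(r)\le r^d$ and $F(r)\le p$, this yields

$$F(r)-F(r-s)\le ds\,F(r)/r\le ds\,p^{1-1/d}.$$

The same bound holds for $s>r$, since then $F(r)\le s\,p^{1-1/d}$. Taking $s=\varepsilon/a$ and $c_1\le a/d$, we get

$$|\{g_0\ge\varepsilon\}|\ge p-v_0-\Delta p^{1-1/d}\ge p-2v.\tag{7}$$

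**The bumps.** Divide $[3/4,1]^d$ into $N=\lceil1/h\rceil^d$ columns of side $\ell\in[h/8,h/4]$. Fix a smooth $[0,1]$-valued function supported in the interior of the unit cube and equal to $1$ on the concentric cube of half the side. Let $\phi_Q$ be its copy rescaled to a cube $Q$. For a column $Q$, we have $\phi_Q=1$ on a volume of at least $(h/16)^d$.

Set $n=\lceil3v(16/h)^d\rceil$ and $G=\lfloor N/n\rfloor$, and form $n$ groups of $G$ columns. Since $h^d\le v\le w_0$,

$$n\le Av/h^d,\qquad G\ge\lfloor1/(Av)\rfloor\ge40A,\qquad nG\ge N/2.\tag{8}$$

In (F), let $f_0(x,z)=g_0(x)$. Each column has the single cell $Q\times\mathcal Z$, with function $\phi_Q(x)$.

In (C), let $f_0(x,z)=g_0(x)+\varepsilon\chi(z)$, where $\chi$ is a fixed smooth function equal to $0$ on $\mathcal Z_0$ and $1$ on $\mathcal Z_1$. Divide $\mathcal Z_0$ into $L=\lceil1/h\rceil^{d'}$ cubes $Q'$ of side $\ell$. The cells are the sets $Q\times Q'$, with functions $\phi_Q(x)\phi_{Q'}(z)$.

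Let $Q_g$ be the column of the selected cell $J_g$. In both cases,

$$\rho_{f_J}(x)=g_0(x)+\varepsilon\sum_g\phi_{Q_g}(x).\tag{9}$$

In (F), this holds because $f_J$ does not depend on $z$. In (C), the right side of (9) is the maximum of $f_J(x,\cdot)$ on $\mathcal Z_0$, and it is at most the value on $\mathcal Z_1$. So $f_J(x,Z)$ is at most this level with probability at least $\alpha$. For any lower level, the probability is less than $\alpha$ by continuity. This proves (9).

By (7) and (9), $|\{\rho_{f_J}\ge\varepsilon\}|\ge p-2v+3v\ge p+w$. Hence $q_{p+w}\ge\varepsilon$ for every $J$.

**The norm.** The function $\sum_g\phi_{J_g}$ is the restriction of a sum $B$ of at most $Cn$ disjoint bumps of width $\ell$ in $\mathbb R^{d+d'}$. In (F), we obtain $B$ by centering one bump in the $z$ variable at each point of $\mathcal Z$. These are disjoint for large $T$.

For each fixed integer $j\ge0$, disjointness gives $\|B\|_{H^j}^2\le Cn\ell^{d+d'-2j}$. Hölder's inequality on the Fourier side extends this bound to the order $\nu+(d+d')/2$. By (8) and (4),

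$$\|\varepsilon B\|^2\le C\varepsilon^2nh^{-2\nu}\le CAc_1^2\,\Delta^2v\,h^{-2\nu-d}=CAc_1^2.$$

For small $c_1$, both $\varepsilon B$ and $\varepsilon\chi$ have norm at most $1/3$. Thus $\|f_J\|\le1$.

**The chooser.** It samples uniformly from $\mathcal V_t\setminus\mathcal A$, which has volume at least $v_0>0$. We check that each column has probability at most $A/n$.

- If $v\le p$, the probability is at most $\ell^d/v\le A/n$ by (8).
- If $v>p$, then $v\ne w$. Should $v=\Delta p^{1-1/d}$, we have $p^{1/d}<\Delta$ and so $v\le\Delta^d\le h^d$. Hence $v=h^d$ in any case, and $A/n\ge1$ by (8).

For large $T$ we have $n\le N\le Ch^{-D}=CT\Delta^2\le T$. Also $nGL\ge h^{-D}/2=T\Delta^2/2$. Lemma A.1 therefore applies once $c_1^2\le1/(4000A^3)$.

Every query lies outside $\mathcal A$. By (9), $\rho_{f_J}(x_t)\le\varepsilon$ at a hit, and $\rho_{f_J}(x_t)\le0$ otherwise. For the $J$ given by the lemma, $\mathbb ER_T(q_{p+w})\ge\varepsilon T/2=c_1T\Delta/2$. $\square$

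## C Proof of Theorem 3.2

Let $S=\nu+D/2$. The function $f$ in (C), and each slice $f(\cdot,z)$ in (F), has $H^S([0,1]^D)$ norm bounded by a constant.

**Lemma C.1.** *Inequality (6) holds for a constant $\kappa$.*

*Proof.* Let $|g|_{H^S}$ denote the top-order Sobolev–Slobodeckij seminorm. On the unit cube, the Bramble–Hilbert lemma for integer and fractional orders (Dupont and Scott, 1980) states that $\inf_\pi\|g-\pi\|_{H^S}\le C|g|_{H^S}$, where $\pi$ ranges over the polynomials of degree less than $\lceil S\rceil$. Since $S>D/2$, the $H^S$ norm controls the uniform norm.

After rescaling, the uniform approximation error on a block $\mathcal B$ is at most $Ch^{S-D/2}|f|_{H^S(\mathcal B)}=Ch^\nu|f|_{H^S(\mathcal B)}$. The squared seminorms over disjoint cubes sum to at most the squared seminorm over the whole cube. Summing over all blocks proves (6). $\square$

**Lemma C.2.** *There is a constant $C_1$ such that, if $\Delta\le1/4$,*

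$$|\{\rho_f\ge q_p-C_1\Delta\}|\ge p+\Delta p^{1-1/d}.$$

*Proof.* Since $\nu>1$, the Sobolev embedding and (1) show that $\rho_f$ is $\Lambda$-Lipschitz for a constant $\Lambda$. Suppose the claim fails, and let

$$g=\min\{C_1\Delta,\ (\rho_f-q_p+C_1\Delta)_+\}.$$

Then $g=C_1\Delta$ on a volume of at least $p$, and $g=0$ on a volume of at least $1/4$. Its gradient vanishes almost everywhere outside $\{q_p-C_1\Delta<\rho_f<q_p\}$, which has volume less than $\Delta p^{1-1/d}$.

The Sobolev–Poincaré inequality on the cube gives $\|g-\bar g\|_{d/(d-1)}\le C_d\|\nabla g\|_1$, where $\bar g$ is the mean. For $d=1$, the left side is the uniform norm. As $g$ vanishes on a quarter of the cube, $|\bar g|\le4\|g-\bar g\|_1$. Therefore

$$C_1\Delta p^{1-1/d}\le\|g\|_{d/(d-1)}\le5C_d\|\nabla g\|_1\le5C_d\Lambda\,\Delta p^{1-1/d}.$$

This is false for $C_1=6C_d\Lambda$. $\square$

Take $T$ large enough that $\Delta\le1/4$.

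**Confidence bounds.** On a block of $Q$, write $f=\theta^\top\varphi+\zeta$, where $\theta^\top\varphi$ is a best uniform approximation. Then $|\zeta|\le e_Q$. Since $|f|\le1$, the polynomial is bounded by $2$, so $\|\theta\|\le C$. We have

$$\mu_t-\theta^\top\varphi=\varphi^\top W_t^{-1}\Big(-\theta+\sum_s\varphi_s\xi_s+\sum_s\varphi_s\zeta_s\Big),\qquad\Big\|\sum_s\varphi_s\zeta_s\Big\|_{W_t^{-1}}\le e_Q\sqrt{n_t}.$$

There are at most $Ch^{-D}\le CT$ blocks, and $\log\det W_t\le C\log T$ in each. Apply (2) with a union bound over blocks. With probability at least $1-\delta$, for all $t\le T$ and at all points,

$$|\mu_t-f|\le\beta^{1/2}\sigma_t+e_Q(1+\sqrt{n_t}\,\sigma_t).$$

Assume this event. Call $Q$ *rough* if $e_Q>2\kappa\Delta$. Then $u_t\ge f$ over every column that is not rough. Over every column,

$$u_t-f\le\Big(2+\frac{e_Q}{2\kappa\Delta}\Big)b_t.\tag{10}$$

**The level of the V-set.** By (6) and (4), the number of rough columns is at most $h^{2\nu}/(4\Delta^2)=v/(4h^d)$. So fewer than $v/h^d$ columns are rough or retired, and their volume is at most $v$.

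Outside these columns, the set $\{\rho_f\ge q_{p+w}-C_1\Delta\}$ still has volume at least $p$. There are three cases:

- If $v=h^d$, no column is rough or retired.
- If $v=w$, use $|\{\rho_f\ge q_{p+w}\}|\ge p+w$.
- If $v=\Delta p^{1-1/d}$, use Lemma C.2 and $q_p\ge q_{p+w}$.

Outside these columns we also have $\rho_{u_t}\ge\rho_f$, so $c_t\ge q_{p+w}-C_1\Delta$. Let $Q$ be the column of $x_t$. By (1), (10) and the choice of $z_t$,

$$\big(q_{p+w}-\rho_f(x_t)\big)_+\le C_1\Delta+C\,(1+e_Q/\Delta)\,b_t(x_t,z_t).\tag{11}$$

**Summation.** In a block, $\sum\log(1+\sigma_t^2)$ over the queried points equals the final $\log\det W$, and each $\sigma_t\le1$. Hence $\sum\sigma_t^2\le C\log T$. If the block receives $n$ queries, Cauchy–Schwarz gives $\sum\sigma_t\le C\sqrt{n\log T}$ and $\sum\sqrt{n_t}\,\sigma_t\le Cn\sqrt{\log T}$.

Let column $Q$ receive $n_Q$ queries. It has $L\le Ch^{d-D}$ blocks, so

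$$\sum_{t:x_t\in Q}b_t(x_t,z_t)\le C\log(T/\delta)\big(\sqrt{Ln_Q}+\Delta n_Q\big).$$

Since $Th^d/v\ge Th^D\ge1$, the quota gives $n_Q\le3Th^d/v$. Cauchy–Schwarz, (6) and (4) now bound the four sums that arise from (11):

$$\begin{aligned}
\sum_Q\Delta n_Q&=T\Delta,\\
\sum_Q\sqrt{Ln_Q}&\le C\sqrt{h^{-D}T}=CT\Delta,\\
\sum_Q\frac{e_Q}\Delta\sqrt{Ln_Q}&\le\frac{Ch^{\nu+d/2}}\Delta\sqrt{h^{-D}T}=C\sqrt v\,T\Delta,\\
\sum_Qe_Qn_Q&\le\kappa h^\nu\sqrt{3T^2h^d/v}=\sqrt3\,\kappa\,T\Delta.
\end{aligned}$$

As $v\le1$, summing (11) over $t$ proves the theorem. $\square$

## D Proof of Theorem 3.6

The learner uses phased elimination (see Li and Scarlett, 2022). It corrects a ridge estimate with predictable weights, following the idea of online debiasing (Deshpande et al., 2018; Khamaru et al., 2021). The weights are learned across many short sweeps, which limits the effect of the chooser's reactions to the noise.

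The RKHS is finite-dimensional. Write $\omega=(x,z)$ and $k_\omega=k(\omega,\cdot)$. Phase $j=1,\dots,P$ has an active set $\mathcal X_j$, starting from $\mathcal X_1=\mathcal X$, and parameters $E=4^j$ and $s=2^{-j}$. For the analysis, we let all phases finish even if they pass time $T$.

**Sweeps.** A *sweep* of a set $\mathcal S$ with weight $a\in\{1,E\}$ starts from the operator $\mathbf A=I$. It offers

$$\{x\in\mathcal S:\max_z\|k_{(x,z)}\|_{\mathbf A^{-1}}>s\}$$

as long as this set has at least $m$ elements. The chosen $x$ is queried at a maximizing $z$, and $a\,k_\omega\otimes k_\omega$ is added to $\mathbf A$. When the sweep ends, at most $m-1$ inputs remain in the displayed set. We call them *left over*.

A sweep has at most $4\gamma E/a$ queries. Indeed, each query increases $\log\det\mathbf A$ by at least $\log(1+as^2)\ge as^2\log2$. After $\lceil3\gamma\rceil E/a$ queries, we would have $\log\det\mathbf A\ge3\gamma\log2>2\gamma_T$. But $\mathbf A-I$ would then be the Gram operator of $\lceil3\gamma\rceil E\le4\gamma E\le T$ points, contradicting the definition of $\gamma_T$.

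**Sampling in a phase.**

1. Sweep $\mathcal X_j$ with weight $1$. Let $\mathbf W$ be the final operator, and let $\hat f=\mathbf W^{-1}\sum_t y_tk_{\omega_t}$, summed over this sweep. Discard the left-over inputs and call the remaining set $\mathcal S$.
2. Perform $E$ sweeps of $\mathcal S$ with weight $E$, with final operators $\mathbf A_1,\dots,\mathbf A_E$. Discard the inputs left over in more than $E/2$ of them, and call the remaining set $\mathcal S'$.

These steps use at most $8\gamma4^j$ queries and discard at most $3(m-1)$ inputs.

Every point of $\mathcal S\times\mathcal Z$ satisfies $k_\omega\otimes k_\omega\preceq s^2\mathbf W$. Hence

$$\mathbf A_e\preceq I+4\gamma Es^2\mathbf W\preceq\mathbf H\triangleq5\gamma\mathbf W.$$

By (2), with probability at least $1-e^{-\iota}$, we have $\|f-\hat f\|_{\mathbf W}\le1+\sqrt{2\gamma+2\iota}\le3\sqrt\gamma$. On this event, $\|f-\hat f\|_{\mathbf H}\le7\gamma$.

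**The estimate.** Fix $\omega=(x,z)\in\mathcal S\times\mathcal Z$. Let $\chi_e=0$ if $x$ is left over in sweep $e$, and $\chi_e=1$ otherwise. Then $\|\chi_ek_\omega\|_{\mathbf A_e^{-1}}\le s$. Define

$$g_1=0,\qquad g_{e+1}=g_e+\mathbf H^{-1}(\chi_ek_\omega-\mathbf A_eg_e).$$

Since $\mathbf H^{-1}\preceq\mathbf A_e^{-1}$,

$$\begin{aligned}
\|g_{e+1}\|_{\mathbf H}^2-\|g_e\|_{\mathbf H}^2&\le2\langle g_e,\chi_ek_\omega-\mathbf A_eg_e\rangle+\|\chi_ek_\omega-\mathbf A_eg_e\|_{\mathbf A_e^{-1}}^2\\
&=\|\chi_ek_\omega\|_{\mathbf A_e^{-1}}^2-\|g_e\|_{\mathbf A_e}^2.
\end{aligned}$$

Summing over $e$ gives, for every realization,

$$\|g_{E+1}\|_{\mathbf H}^2+\sum_{e=1}^E\|g_e\|_{\mathbf A_e}^2\le Es^2=1.\tag{12}$$

For $x\in\mathcal S'$ we have $N\triangleq\sum_e\chi_e\ge E/2$, and we set

$$\tilde f(\omega)=\hat f(\omega)+\frac1N\sum_{e=1}^E\Big[E\sum_{t\in\text{sweep }e}g_e(\omega_t)\big(y_t-\hat f(\omega_t)\big)-\langle g_e,\hat f\rangle\Big].$$

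The bracket equals $\langle\mathbf A_eg_e,f-\hat f\rangle-\langle g_e,f\rangle+E\sum_tg_e(\omega_t)\xi_t$. The recursion gives $\sum_e\mathbf A_eg_e=Nk_\omega-\mathbf Hg_{E+1}$. Therefore

$$N\big(\tilde f(\omega)-f(\omega)\big)=-\langle\mathbf Hg_{E+1},f-\hat f\rangle-\sum_e\langle g_e,f\rangle+E\sum_e\sum_{t\in\text{sweep }e}g_e(\omega_t)\xi_t.$$

By (12), the first two terms have absolute values at most $7\gamma$ and $\sqrt E$.

The third term is a martingale sum, because $g_e$ is determined before sweep $e$. By (12), its squared coefficients sum to $E\sum_e\langle g_e,(\mathbf A_e-I)g_e\rangle\le E$. The Gaussian exponential supermartingale bounds its absolute value by $\sqrt{2E\iota}$ with probability at least $1-2e^{-\iota}$.

Take a union bound over the phases and over $\mathcal S\times\mathcal Z$. With probability at least $1-\delta$, in every phase,

$$\max_{\mathcal S'\times\mathcal Z}|\tilde f-f|\le\varepsilon_j\triangleq14\gamma\,4^{-j}+5\sqrt\iota\,2^{-j}.$$

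By (1), this implies $|\rho_{\tilde f}-\rho_f|\le\varepsilon_j$ on $\mathcal S'$.

**Elimination.** Let $M_j=m+3(m-1)(P-j+1)$, so that $M_1=M$ and $M_{P+1}=m$. Let $\tilde c$ be the $M_{j+1}$-th largest value of $\rho_{\tilde f}$ on $\mathcal S'$, and set

$$\mathcal X_{j+1}=\{x\in\mathcal S':\rho_{\tilde f}(x)\ge\tilde c-2\varepsilon_j\}.$$

After phase $P$, the learner offers $\mathcal X_{P+1}$ in every iteration. By induction, $|\mathcal X_j|\ge M_j$ for every realization. So $\tilde c$ is well defined, and every V-set has at least $m$ elements.

On the event above, suppose $\mathcal X_j$ contains at least $M_j$ inputs with $\rho_f\ge\rho_{(M)}$. This holds for $j=1$. Then the $M_{j+1}$-th largest value $c'$ of $\rho_f$ on $\mathcal S'$ satisfies $c'\ge\rho_{(M)}$ and $|c'-\tilde c|\le\varepsilon_j$. The best $M_{j+1}$ inputs of $\mathcal S'$ are therefore retained, which continues the induction. Moreover, every retained input has $\rho_f\ge\tilde c-3\varepsilon_j\ge\rho_{(M)}-4\varepsilon_j$. This last bound also holds on $\mathcal X_1$ with $j=0$, since $\varepsilon_0\ge1$.

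Finally, $4^{-P}<16\gamma/T$, and $4^P\le T/(4\gamma)$ when $P\ge1$. Hence

$$R_T^+(\rho_{(M)})\le\sum_{j=1}^P8\gamma4^j\cdot4\varepsilon_{j-1}+4T\varepsilon_P\le C\big(\sqrt{T\gamma\iota}+\gamma^2\log T\big).\qquad\square$$
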